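# THE TRIANGULAR GRID AS AN OPTIMAL DESIGN FOR TWO-DIMENSIONAL SPLINES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planar random field with Matérn spectral density $(\kappa^2+|\xi|^2)^{-s}$ is estimated by the corresponding spline. We show that the triangular lattice exactly minimizes the mean square error per unit area, among all designs of the same density, in two situations. In the first the observations are noisy, $s>1$ is arbitrary, and the density is sufficiently large. In the second the observations are exact, $s$ is sufficiently close to 1, and the spacing is small compared with $1/\kappa$. The proof relies on the universal optimality of the triangular lattice for pair energies, established in a recent preprint.

## INTRODUCTION

The mean square error of a smoothing spline is usually studied with the observation points given in advance (see WAHBA [14] and RICE and ROSENBLATT [9]). ROSENBLATT [11] considered a square grid in two dimensions, with the Dirichlet integral as penalty. The grid enters his formula for the spline through a sum of the reciprocal of the penalty over aliased frequencies. For the Dirichlet integral that sum in fact diverges, and one needs a penalty of order $s>1$. The sum is then finite, depends on the shape of the grid, and is added to the smoothing parameter.

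This suggests that the best grid is the one with the smallest aliasing sum. It also suggests that for $s$ near 1 exact observations behave like very noisy ones. We shall turn both suggestions into theorems in which all designs compete, whether or not they are grids.

Let $X$ be a locally finite planar design, with repeated points allowed. One observes $y_x=f(x)+e_x$, $x\in X$. The errors are uncorrelated with each other and with $f$, and have mean zero and variance $\sigma^2\ge0$. Put

$$S(\xi)=(\kappa^2+|\xi|^2)^{-s},\qquad \|g\|^2=\frac1{(2\pi)^2}\int\frac{|\hat g|^2}{S}\,d\xi,\qquad \hat g(\xi)=\int g(p)e^{-i\xi\cdot p}dp .$$

For finite $X$ the spline minimizes $\sum(g(x)-y_x)^2+\sigma^2\|g\|^2$, or interpolates with least norm if $\sigma=0$. It is the best linear (kriging) predictor when $f$ is a centered stationary field whose covariance $K$ has $\hat K=S$. For any $X$ the mean square error of that predictor at $z$ is

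$$(1)\qquad v_X(z)=\sup_{g\in H^s(\mathbb R^2)}\Big\{2g(z)-\|g\|^2-\sigma^{-2}\sum_{x\in X}g(x)^2\Big\},$$

where for $\sigma=0$ the function $g$ must vanish on $X$. We also allow $\kappa=0$ in (1). This limiting case gives the thin plate spline when $s=2$ and the fractional Brownian surface when $1<s<2$. With $Q_T$ the centered square of side $T$, the error per unit area is

$$R(X)=\liminf_{T\to\infty}T^{-2}\int_{Q_T}v_X(z)\,dz .$$

Let $\Lambda$ be the triangular lattice of density $\varrho$. We call $\Lambda$ *optimal* if both of the following hold:

- $R(X)\ge R(\Lambda)$ whenever $\limsup T^{-2}\#(X\cap Q_T)\le\varrho$;
- the inequality is strict for every periodic design of density $\varrho$ not congruent to $\Lambda$.

Theorem 1 gives optimality, for each $s>1$, when $\sigma^2\varrho^{s-1}$ and $\varrho/\kappa^2$ are large. For a fixed field and any fixed positive noise level this covers all sufficiently high densities. Theorem 2 gives optimality for $\sigma=0$ when $s-1$ and $\kappa^2/\varrho$ are small. The thresholds are not computed, and nothing is claimed outside these ranges.

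The question is an old one in spatial sampling. DALENIUS, HÁJEK and ZUBRZYCKI [3] raised it for the estimation of a mean. For kriging, the numerical comparisons of McBRATNEY, WEBSTER and BURGESS [7] and YFANTIS, FLATMAN and BEHAR [15] mostly favor the triangular grid. Lattices are compared with one another in KÜNSCH, AGRELL and HAMPRECHT [6] and AGRELL and CSÉBFALVI [1]. Optimal orders of error over unrestricted designs are treated in RITTER [10]. We know of no earlier determination of an exactly optimal planar design for a Matérn field.

Three results will be used without proof, besides Korn's inequality.

**(U)** *Among locally finite planar configurations of given density in centered discs, the triangular lattice minimizes the lower energy per point for every nonnegative completely monotone function of squared distance.* This conjecture of COHN and KUMAR [2] is proved in the preprint [8]. We need it only for Gaussians and periodic configurations. By continuity, points may then be repeated.

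**(F)** *If $\phi$ is an $H^1$ map of a disc into the plane, there is a rotation $U$ with $\int|\nabla\phi-U|^2\le C\int\operatorname{dist}^2(\nabla\phi,SO(2))$, where $C$ is absolute* (FRIESECKE, JAMES and MÜLLER [5]).

**(T)** *If all distances in a planar set are at least 1, every Voronoi cell has area at least $\sqrt3/2$. Equality holds only for the regular hexagon of inradius $1/2$* (FEJES TÓTH [4]).

The error $R$ is not a pair energy, so (U) does not apply to it. It involves an inverse covariance matrix and couples arbitrarily many points over the whole bandwidth of the spline. We first strengthen (U) to an inequality that survives small many-point perturbations. Here the use of lattice charts together with (F) follows THEIL [12]. We then bound $R$ below by such a perturbation of a pair energy, with equality on $\Lambda$.

## THE SMOOTHING SPLINE

Changing the units of length and of $f$ preserves $\sigma^2\varrho^{s-1}$ and $\kappa^2/\varrho$. We may therefore give $\Lambda$ spacing 1, with $(1,0)\in\Lambda$ and $\varrho=2/\sqrt3$. The nonzero vectors of the dual lattice $\Lambda^*$ then have length at least $4\pi/\sqrt3>7$.

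It is enough to treat $\kappa>0$, since $v_X$ increases to its value at $\kappa=0$ as $\kappa\downarrow0$. The gaps obtained below do not depend on small $\kappa$, so strict inequality also passes to the limit.

It is also enough to treat periodic designs of density exactly $\varrho$. Fix a smooth radial $\psi$, $0\le\psi\le1$, equal to 1 on $|p|\le1/2$ and supported in $|p|<1$. The inequality

$$|S^{-1/2}(\xi+\xi')-S^{-1/2}(\xi)|\le C_\kappa(|\xi'|+|\xi'|^s)S^{-1/2}(\xi)$$

bounds the commutator of $S^{-1/2}$ with a cutoff, and gives $\|\psi((\cdot-z)/L)g\|\le(1+C_\kappa/L)\|g\|$ for $L\ge1$. Hence

$$v_X(z)\ge(1+C_\kappa/L)^{-2}v_{X'}(z)$$

whenever $X'$ contains the points of $X$ in the disc $B(z,L)$. We can complete $X\cap Q_T$ to a design $X'$ of density $\varrho$ with a square period of side $T+o(T)$. Since $v\le K(0)$, the reduction follows on letting $T\to\infty$ and then $L\to\infty$.

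On $\Lambda$ the spline can be computed as in [11]. Put

$$\lambda=\sigma^2/\varrho,\qquad r(\xi)=\sum_{k\in\Lambda^*\setminus0}S(\xi+k).$$

The maximizer in (1) is $K*\nu_z$, where $\nu_z=\delta_z-\sum_{a\in\Lambda}c_a\delta_a$ and the weights satisfy $(K*\nu_z)(a)=\sigma^2c_a$. Poisson summation gives

$$(2)\qquad \hat\nu_z(\xi)=e^{-i\xi\cdot z}\,\frac{\lambda+r(\xi)-\sum_{k\ne0}S(\xi+k)e^{-ik\cdot z}}{\lambda+r(\xi)+S(\xi)} .$$

Averaging $v_\Lambda(z)=(K*\nu_z)(z)$ over $z$ yields

$$(3)\qquad R(\Lambda)=\frac1{(2\pi)^2}\int\frac{S\,(\lambda+r)}{\lambda+r+S}\,d\xi .$$

This remains valid and finite at $\kappa=0$.

## NEARLY TRIANGULAR DESIGNS

For a periodic function on a periodic design, $\langle\cdot\rangle$ denotes its sum per unit area. Fix a sufficiently small absolute constant $\vartheta$. A point $x\in X$ is *regular* if exactly six other points lie within distance $3/2$ of it, one within $\vartheta$ of each vertex of some regular hexagon of center $x$ and radius 1. These are its neighbors, written $y\sim x$. For regular $x$ put

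$$l(x)=\sum_{y\sim x}(|x-y|^2-1),\qquad d(x)=\sum_{y\sim x}(|x-y|^2-1)^2 .$$

For irregular $x$ put $l(x)=0$, and let $d(x)$ be the number of points within $3/2$ of $x$, including $x$. The distortion of $X$ is

$$D(X)=\langle d\rangle+|\langle l\rangle|+|\langle1\rangle-\varrho| .$$

**LEMMA 1.** *There is a $c_0>0$ with the following property. Let $L\ge4$, suppose that*

$$e(x):=\sum_{|x'-x|\le10L}d(x')\le c_0,$$

*and let $y\sim x$. Then there is an injective orientation preserving map $\phi=\phi_{xy}$ of $B(0,4L)$ that is affine on the triangles of $\Lambda$, takes neighbors to neighbors, and has $\phi(0)=x$, $\phi(1,0)=y$. For some rotation $U$,*

$$(4)\qquad \phi(a)=x+U(a+\eta(a)),\qquad\int_{B(0,3L)}|\nabla\eta|^2\le Ce(x).$$

*Moreover $X\cap B(x,L)\subset\phi(\Lambda_L)$, where $\Lambda_L=\Lambda\cap B(0,2L)$.*

If $c_0<1$, all points within $10L$ of $x$ are regular. The triples of mutual neighbors there form a triangulated surface with six triangles at each vertex. Declare each triangle equilateral with side 1. The surface is then flat. Its exponential map at $x$ is a local isometry on $B(0,6L)$ and, suitably aligned, takes the triangles of $\Lambda$ to triangles. Composing it with the natural map into the plane gives $\phi$, with $\operatorname{dist}(\nabla\phi,SO(2))\le C\vartheta$.

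For $p,p'\in B(0,4L)$, apply (F) and Poincaré's inequality on the disc with diameter $pp'$. Since $\phi$ is Lipschitz, it is uniformly within $C\vartheta^{1/2}|p-p'|$ of a rigid motion there. Thus $\phi$ is injective on $B(0,4L)$.

On each triangle the distance of $\nabla\phi$ from $SO(2)$ is bounded by a constant times the changes in side lengths. So (F) gives (4). In particular $|\nabla\eta|\le Ce(x)^{1/2}\le1/4$ on $B(0,2L)$, and $\phi(B(0,3L/2))$ contains $B(x,L)$. An image triangle contains no point of $X$ except its vertices. This proves the lemma.

The lemma shows that $D(X)=0$ only if $X$ is congruent to $\Lambda$.

Fix an integer $n_0\ge25$. A design is *sparse* if every closed disc of radius 1 contains at most $n_0$ of its points. Let $F(x_0,\dots,x_k)$ be invariant under translations and rotations. Suppose that, for each pattern of coincidences among its arguments, it is $C^2$ in the distinct points. Let $|F|_*$ be the supremum of

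$$\big|\partial_t^jF(x_0+th_0,\dots,x_k+th_k)\big|_{t=0},\qquad j=0,1,2,$$

over all vectors with $|h_i-h_{i'}|\le|x_i-x_{i'}|$. Note that $|FF'|_*\le4|F|_*|F'|_*$. Put

$$\Sigma_F(Y)=\Big\langle\sum_{x_1,\dots,x_k\in Y}F\Big\rangle_{x_0\in Y},\qquad |||F|||=\sup_{Y,x_0}\sum_{x_1,\dots,x_k\in Y}|F|_*\,(1+\operatorname{diam}\{x_0,\dots,x_k\})^{9/4},$$

the supremum being over sparse $Y$. For a radial function $h$ put

$$E_h(X)=\Big\langle\sum_{y\ne x}h(x-y)\Big\rangle,\qquad [h]=\max_{j\le2}\sup_p\,(1+|p|)^8|p|^j|\nabla^jh(p)| .$$

In $E_h$, repetitions of a point count as different points.

**LEMMA 2.** *For sparse periodic $Y$ and arbitrary periodic $X$,*

$$|\Sigma_F(Y)-\Sigma_F(\Lambda)|\le C(k+1)^2|||F|||\,D(Y),\qquad |E_h(X)-E_h(\Lambda)|\le C[h]\,D(X).$$

Let $\psi_L=\prod_i\psi((x_i-x_0)/L)$. Split $F$ into $F\psi_4$ and the pieces $F(\psi_L-\psi_{L/2})$, $L=8,16,\dots$. Let $f(x_0)$ be the sum of the piece of index $L$ over $x_1,\dots,x_k$, and put $m=C(k+1)^2|||F|||L^{-9/4}$. Then $|f|\le m$. It suffices to show that $\langle f\rangle$ differs from its lattice value by $O(mL^2D)$.

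Call $x$ good if $e(x)\le c_0$. Regular points are separated, so the sum of $e(x)$ over regular points is $O(L^2D)$ per unit area. The points that are not good therefore have density $O(L^2D)$, and they contribute $O(mL^2D)$.

For $\eta$ on $\Lambda_L$ with $\eta(0)=0$, let $\Phi(\eta)$ be the value of $f(0)$ for the design $\{a+\eta(a)\}$. If $\operatorname{Lip}\eta\le1/2$, the designs $\{a+t\eta(a)\}$, $0\le t\le1$, are sparse. Hence

$$\Phi(\eta)=\Phi(0)+\Phi'(\eta)+O(m\operatorname{Lip}^2\eta),\qquad |\Phi'(\eta)|\le Cm\operatorname{Lip}\eta .$$

The linear functional $\Phi'$ annihilates infinitesimal rotations.

For the edges $E=(a,a')$ of the triangles meeting $B(0,2L+1)$, put $q_E=2(a-a')\cdot(\eta(a)-\eta(a'))$. Korn's inequality shows that a piecewise affine $\eta$, after subtraction of an infinitesimal rotation, has Lipschitz constant at most $C(\sum q_E^2)^{1/2}$ on $\L_L$, by which we mean the set $\Lambda_L$. Consequently

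$$\Phi'=\sum_E c_Eq_E,\qquad \sum c_E^2\le Cm^2,\qquad\sum|c_E|\le CmL .$$

Let $|\phi E|$ be the length of the image edge, so that $|\phi E|^2-1=q_E+|\eta(a)-\eta(a')|^2$. For good $x$ and $y\sim x$, Lemma 1 now gives

$$(5)\qquad f(x)=\Phi(0)+\sum_Ec_E\big(|\phi_{xy}E|^2-1\big)+O(me(x)).$$

Call $(x,y)$ a frame if $x$ is regular and $y\sim x$. Fix a directed edge $E$. The map $(x,y)\mapsto\phi_{xy}E$ takes frames with good $x$ to frames and commutes with the periods. It is injective, since two charts that agree on one directed edge agree on each successive triangle. The frames that it misses thus have density $O(L^2D)$. By the Schwarz inequality, the sum of $|x-y|^2-1$ over these is $O(LD)$ per unit area. The sum over all frames is $\langle l\rangle=O(D)$. Summing (5) over frames proves the first assertion.

For the second assertion, the good points are handled in the same way with $m=C[h]L^{-6}$. The piece of $h$ of index $L$ is bounded by $C[h]L^{-8}$. It remains to count pairs $(x,y)$ with $x$ not good and $|x-y|\le L$.

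Tile the plane by unit squares, and let $n_x$ be the number of points in the square of $x$. If $n_x>7$, then $x$ is irregular and $d(x)\ge n_x$. Charge the pair to $x$ if $n_y\le\max(n_x,7)$, and otherwise to $y$. A charged point $x'$ receives $O(L^2n_{x'})$ pairs. The total is therefore $O(L^4D)$ per unit area. Summation over $L$ completes the proof.

**LEMMA 3.** *There are $c,t_0>0$ such that, for $h(p)=e^{-t|p|^2}$ with $t\ge t_0$ and for periodic $X$ of density $\varrho$,*

$$E_h(X)-E_h(\Lambda)\ge ce^{-t}D(X).$$

Let $\alpha(x)$ be the area of the Voronoi cell of $x$, shared equally among repetitions. Then $\langle\alpha-1/\varrho\rangle=0$. The cell of a regular point contains the disc of radius $1/\sqrt3$ less the six caps cut off by its neighbors. For the perfect hexagon these caps do not overlap, and what remains is the whole cell. Expanding the cap areas in $|x-y|^2-1$ gives

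$$(6)\qquad \alpha(x)\ge1/\varrho+\gamma l(x)-Cd(x),$$

where $\gamma>0$ and $C$ do not depend on $\vartheta$.

Let $n(x)$ count the other points at distance less than $1-\vartheta'$ from $x$. Call $x$ crowded if it lies within 7 of a point with $n>0$. For sufficiently small $\vartheta'$, an irregular point that is not crowded has

$$\alpha(x)\ge1/\varrho+\vartheta' .$$

To see this, note that the cell of an uncrowded point lies in $B(x,3)$ if its area is below 1, by convexity. A sequence of counterexamples would therefore have a limit giving equality in (T). In that limit the point has six neighbors at the vertices of a regular hexagon and no other point closer than $\sqrt3$. This contradicts irregularity.

Let $0\le\chi_0\le1$ be smooth, equal to 1 on $[0,1.3]$ and zero beyond $3/2$. Put

$$I(x)=\sum_{y\ne x}\chi_0(|x-y|)e^{-t(|x-y|^2-1)}-6,\qquad \Delta(x)=I(x)+\frac t\gamma\big(\alpha(x)-1/\varrho\big).$$

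For large $t$ we claim that

$$(7)\qquad \Delta(x)\ge d(x)+\tfrac14e^{t\vartheta'}n(x)-Ct\,d(x)\,1\{x\text{ crowded}\}.$$

For irregular points this follows from the preceding paragraph and from $I\ge e^{t\vartheta'}n-6$. For regular points, (6) bounds $\Delta$ below by a sum of six terms $e^{-tq}-1+tq-C'tq^2$, with $|q|\le3\vartheta$. Now

$$e^{-tq}-1+tq\ge\tfrac14\,tq^2\min\{t,1/(3\vartheta)\},$$

and for large $t$ the left side exceeds $\frac12e^{t\vartheta'}$ when $q\le-\vartheta'$. The average of these two bounds gives (7) if $\vartheta$ is small.

Tile the plane by squares of side $1/2$, with occupation numbers $n_Q$. The squares within distance 9 of a point with $n>0$ have density $O(\langle n\rangle)$. The sum of $d$ over crowded points is at most $C\sum n_Q^2$ over those squares. Since $n_Q^2\le1+2n_Q(n_Q-1)$, this is $O(\langle n\rangle)$ per unit area. So (7) gives $\langle I\rangle=\langle\Delta\rangle\ge\langle d\rangle$ for large $t$.

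Further, (6) implies $\langle l\rangle\le C\langle d\rangle$, while $I\ge-tl-6d$ at every point. Hence $\langle I\rangle\ge cD(X)$, with $c$ independent of $t$. Finally

$$[(1-\chi_0(|p|))e^{-t(|p|^2-1)}]\to0\qquad\text{as }t\to\infty,$$

so Lemma 2 absorbs the omitted tail. The lemma follows.

## A LOWER BOUND FOR THE ERROR

From now on $0<\kappa\le1$ and $s$ is bounded above. Split the integral

$$S(\xi)=\Gamma(s)^{-1}\int_0^\infty e^{-u(\kappa^2+|\xi|^2)}u^{s-1}du$$

at $u=A\ge1$ into $S^<+S^>$. Put $S_0=\psi S^>$ and $S_1=S-S_0$. The letter $K$, with the same indices, denotes inverse transforms, and $\|\cdot\|_i$ is the norm belonging to $S_i$. In particular

$$(8)\qquad K^<(p)=\frac1{4\pi\Gamma(s)}\int_0^Ae^{-u\kappa^2}u^{s-2}e^{-|p|^2/4u}du .$$

Apply (U) to every Gaussian in (8), and Lemma 3 to a fixed interval of narrow ones. For periodic $X$ of density $\varrho$ this gives

$$E_{K^<}(X)-E_{K^<}(\Lambda)\ge2c_1D(X).$$

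Also $K^<\ge2c_2$ on $|p|\le2$. The positive constants $c_1,c_2$ are independent of $A$, $\kappa$ and $s$.

The transform $(1-\psi)S^>$ of $K_1-K^<$ tends to zero in Schwartz space as $A\to\infty$, uniformly in $\kappa$ and $s$. By Lemma 2 we can therefore fix $A$ so that

$$(9)\qquad E_{K_1}(X)-E_{K_1}(\Lambda)\ge c_1D(X),$$

and so that, for every $n_0$, every sparse $Y$ and every $p$,

$$(10)\qquad \sum_{y\in Y}|K_1-K^<|(p-y)\le c_2n_0/8 .$$

A function is a *symbol of order $a$* if its derivatives of each order $j$ are $O((1+|\xi|)^{a-j})$. For a fixed $a<-2$ its inverse transform $h$ is *rapid*, meaning that each $|p|^j\nabla^jh(p)$ is bounded and decays faster than every power. The function $S_1$ is a symbol of order $-2s$, uniformly in $\kappa$ and $s$.

Two limits will be treated together.

*Case I.* The order $s$ is fixed, $\sigma\to\infty$ and $\kappa\to0$. Put $K_2=K_1$ and $K_3=0$.

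*Case II.* We have $\sigma=0$, $s\to1$ and $\kappa\to0$. For a fixed small $\varepsilon$, write $K_1=K_2+K_3$ as a sum of radial covariances. We require that $K_3(p)=0$ for $|p|\ge\varepsilon$, that $K_3(0)\asymp1/(s-1)$, and that $S_2$ be uniformly a symbol of order $-4$. Such a splitting is constructed in the proof of Theorem 2.

In either case $K_2$ is uniformly rapid. Put

$$\tau=\sigma^2+K_3(0),\qquad\beta=1/\tau,\qquad b=\min(\tau^{1/2s},1/\kappa),\qquad\Theta=b^{2s-1}.$$

The number $b$ is the bandwidth of the spline. We have $b\to\infty$ and $\beta\le b^{-2s}$. On $|\xi|\le1$ we have $\lambda+r\asymp\tau$, and the derivatives of $r$ of positive order are uniformly bounded.

Let $X$ be periodic with density $\varrho$. By passing to a sublattice, we may take all periods longer than 10. Let $Y$ be a maximal subdesign with those periods that is sparse and, in Case II, has all distances at least $\varepsilon$. Let $\delta$ be the density of $X\setminus Y$, so that $\delta\le D(Y)$. Then

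$$(11)\qquad E_{K_1}(Y)-E_{K_1}(\Lambda)\ge c_1D(Y)-C_1\delta,$$

with $C_1$ independent of $n_0$ and $\varepsilon$.

To prove (11), restore the density of $Y$ by adding independent uniform points in a period, and call the result $Y^+$. The expected energy changes by $O(\delta)$, since by (8) the kernel $K_1$ has bounded $L^1$ norm and uniformly rapid decay at infinity. An added point affects only boundedly many points that are regular in $Y$ or in $Y^+$. It cannot decrease $d$ at a point irregular in both. Thus $D(Y)\le D(Y^+)+C\delta$, and (11) follows from (9).

In the rest of this section constants may depend on $n_0$ and $\varepsilon$. All $o(\cdot)$ terms are uniform in the design.

We now construct a trial function for (1). Define

$$\hat G=\frac{S_0(\lambda+r)}{\lambda+r+S},\qquad \hat P=-\frac{S_0}{\lambda+r+S}.$$

Write $G=G_0+P_1$ and $P=P_0+P_2$, where $G_0,P_0$ are the means of $G,P$ over rotations. Let

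$$\hat k_1(\xi)=\psi(\xi/2)/\varrho,\qquad \hat k_0(\xi)=\hat k_2(\xi)=(1-\psi(\xi/2))S(\xi)/\varrho .$$

Let $U_{xy}$ rotate $(1,0)$ into the direction of $y-x$. Let $\chi$ be smooth and supported in $(1/2,3/2)$, with $\chi(1)=1/6$. Put

$$(12)\qquad u_z(p)=G_0(p-z)+\sum_{x\in Y}k_0(z-x)P_0(p-x)+\sum_{j=1}^2\sum_{x,y\in Y}\chi(|x-y|)k_j(z-x)P_j\big(U_{xy}^{-1}(p-x)\big).$$

The rotations allow the orientation of the design to vary from place to place. For $Y=\Lambda$, sixfold symmetry, Poisson summation and (2) give $u_z=K_0*\nu_z$.

Let $\mathbf K$ be the matrix of $K_2$ on $Y$ and $M=(\tau+\mathbf K)^{-1}$. Set

$$w_z=u_z+K_1(\cdot-z),\qquad c=M(w_z|_Y),\qquad h_z=\sum_{y\in Y}c_yK_2(\cdot-y),\qquad g_z=w_z-h_z .$$

Thus $g_z=\tau c$ on $Y$. In Case I put $\mathcal Q(g)=\beta\sum_Xg(x)^2$. In Case II let $\mathcal Q(g)$ be the infimum of $\|h\|_3^2$ over functions $h$ that agree with $g$ on $X$.

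Insert $g_z$ in (1) in Case I, and $g_z-h$ in Case II. Use the inequality $\|u+g\|^2\le\|u\|_0^2+\|g\|_1^2$, its analogue for $K_1=K_2+K_3$, and the reproducing property of $K_1$. The result is

$$v_X(z)\ge K_1(0)+2u_z(z)-\|u_z\|_0^2-c^T\mathbf Kc-\mathcal Q(g_z).$$

Write $\operatorname{av}$ for the mean over $z$, and define

$$\mathcal L(Y)=\operatorname{av}\{K_1(0)+2u_z(z)-\|u_z\|_0^2-w_z^TMw_z\},\qquad Z=\operatorname{av}\Big\{\mathcal Q(g_z)-\beta\sum_Xg_z(x)^2\Big\}.$$

Then

$$(13)\qquad R(X)\ge\mathcal L(Y)-\beta\Big\langle\int g_z(x)^2dz\Big\rangle_{x\in X\setminus Y}-Z .$$

For $Y=\Lambda$ the weights $c$ are those of $\nu_z$, and

$$\|K*\nu_z\|^2=\|K_0*\nu_z\|_0^2+\|K_1*\nu_z\|_1^2 .$$

Therefore $\mathcal L(\Lambda)=R(\Lambda)$ exactly.

**LEMMA 4.** *Let $W=(G_0+K_1)*(G_0+K_1)$ and $V(p)=\sum_{y\in Y}K_2(p-y)$. Then $W(0)\asymp\Theta^2$, and*

$$(14)\qquad \mathcal L(Y)-\mathcal L(\Lambda)=\beta W(0)\delta+\beta^2W(0)\{E_{K_1}(Y)-E_{K_1}(\Lambda)-K_2(0)\delta+o(1)D(Y)\}.$$

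*Uniformly in $p\in\mathbb R^2$,*

$$(15)\qquad \int g_z(p)^2dz=W(0)\{1-2\beta V(p)+o(\beta)\}.$$

*The sizes of the kernels.* Put $\mu=b^{-1}+|\xi|$. Let $\mathcal M^a$ be the class of functions on $|\xi|\le1$ satisfying

$$|\xi|^j|\nabla^jh(\xi)|\le C_j\,\mu^a(|\xi|/\mu)^{\min(j,2)},\qquad j\ge0 .$$

Exponents add under multiplication. The reciprocal of a member bounded below by $c\mu^a$ is in $\mathcal M^{-a}$, and means over rotations preserve each class. Now

$$\hat G=\frac{\psi\,(1-S^</S)}{S^{-1}+(\lambda+r)^{-1}},\qquad \hat P=-\frac{\hat G}{\lambda+r}.$$

The denominator of $\hat G$ lies in $\mathcal M^{2s}$ and is comparable to $\mu^{2s}$. So $\hat G\in\mathcal M^{-2s}$ and $\hat P\in\beta\mathcal M^{-2s}$. Also $\hat G\ge cb^{2s}$ on $|\xi|\le1/b$, which gives $W(0)\asymp\Theta^2$.

Let $\bar r$ be the rotational mean of $r$. By sixfold symmetry $r-\bar r$ vanishes to order six at 0, and so it lies in $\mathcal M^3$. Replacing $r$ by $\bar r$ makes $\hat G$ and $\hat P$ radial. It changes them by $\hat P\,(r-\bar r)$ times $S/(\lambda+\bar r+S)$ and $1/(\lambda+\bar r+S)$ respectively. Both factors are in $\mathcal M^0$. Hence $\hat P_1,\hat P_2\in\beta\mathcal M^{3-2s}$.

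Put

$$h^\sharp(p)=\max_{j\le2}\sup_{|p'|=|p|}(1+|p|)^j|\nabla^jh(p')|,\qquad N_q(h)^2=\sup_{Y\text{ sparse}}\sum_{p\in Y}(1+|p|)^{2q}h^\sharp(p)^2 .$$

If $\hat h\in\mathcal M^a$ is supported in the unit disc, then

$$N_q(h)\le C\|\mu^{a-q}\|_{L^2(|\xi|\le1)},\qquad q=0,2 .$$

Indeed, the rules of Leibniz and Plancherel bound the $L^2$ norms of $(1+|p|)^{q+j}\nabla^jh$, $j\le3$, by the right side. One angular derivative controls the supremum over a circle. Sparse sums are controlled by integrals because $h=\varrho\,h*k_1$.

By Hölder's inequality it follows that, for $0\le q\le2$ and uniformly as $s\to1$,

$$(16)\qquad \begin{aligned}&N_q(G_0)\le C\Theta b^q,&&N_q(P_0)\le C\beta\Theta b^q,\\ &N_2(\nabla P_0)\le C\beta\Theta b,&&N_2(P_1)+N_2(P_2)\le C\beta\Theta b^{-3/4}.\end{aligned}$$

Observe also that $|P_j(U_{xy}^{-1}(p-x))|_*\le CP_j^\sharp(p-x)$, and that $K_1*K_1$, $K_1*k_j$ and $k_i*k_j$ are uniformly rapid. The second derivatives of the even function $W-K_1*K_1$ are bounded by $C\int_{|\xi|\le1}\mu^{2-4s}=o(\Theta^2)$. Thus

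$$(17)\qquad |p|^j\,|\nabla^j(W(p)-W(0))|\le o(\Theta^2)(1+|p|)^2,\qquad j\le2 .$$

*The terms of $\mathcal L$ without $M$.* The function $P_1$ has rotational mean zero, and $\hat k_0=\hat k_2$ vanishes on the unit disc. Consequently $\operatorname{av}u_z(z)=G_0(0)$, and the cross terms with $G_0$ in $\operatorname{av}\|u_z\|_0^2$ vanish.

Apart from the constant $\|G_0\|_0^2$, what remains consists of sums $\Sigma_F$ over at most four points. Their kernels are products of factors $\chi$ with

$$(k_i*k_j)(x-x')\,\frac1{(2\pi)^2}\int\frac{\hat P_i(U_{xy}^{-1}\xi)\hat P_j(U_{x'y'}^{-1}\xi)}{S_0(\xi)}\,e^{i\xi\cdot(x-x')}d\xi .$$

The quotient $\hat P_j/S_0$ and its angular derivatives are $O(\beta)$, since such derivatives act only on $r$. The function $\hat P_i$ and its angular derivatives have $L^1$ norm $O(\beta\Theta)$. So $|||F|||=O(\beta^2\Theta)$. By Lemma 2 these terms go into the remainder in (14).

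*The term with $M$.* By periodicity,

$$\operatorname{av}w_z^TMw_z=\Big\langle\sum_{p'\in Y}M_{pp'}\mathcal W(p,p')\Big\rangle_{p\in Y},\qquad \mathcal W(p,p')=\int w_z(p)w_z(p')dz .$$

Insert (12). Note that $(G_0+K_1)*k_1=G_0/\varrho+K_1*k_1$ and that $G_0*k_0=G_0*k_2=0$. Up to interchange of $p$ and $p'$, and with rotations and factors $\chi$ suppressed, $\mathcal W(p,p')-W(p-p')$ is a sum over points of $Y$ of four kinds of terms:

(a) $G_0(p-x)P_1(p'-x)/\varrho$;

(b) $(K_1*k_j)(p-x)P_j(p'-x)$;

(c) $(k_i*k_j)(x-x')P_i(p-x)P_j(p'-x')$, with $j\ne0$;

(d) the same as (c), with $i=j=0$.

The weight $(1+\operatorname{diam})^{9/4}$ of such a term is at most

$$C(1+|p-p'|)^3(1+|x-x'|)^3(1+|p-x|)^{1/4}(1+|p'-x'|)^2,$$

where $x'=x$ in (a) and (b). Sum $|\cdot|_*$ with this weight over all points except $p,p'$. The Schwarz inequality and (16) bound the result by $C(1+|p-p'|)^3$ times

$$(18)\qquad \beta\Theta^2b^{-1/2},\qquad\beta\Theta,\qquad\beta^2\Theta^2,\qquad\beta^2\Theta^2b^{9/4}$$

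respectively. In (b) the whole weight is put on the rapid factor instead. The first three quantities in (18) are $o(\beta\Theta^2)$. So is the bound for (d) if the weight is omitted.

Expand

$$M=\sum_{n\ge0}(-1)^n\beta^{n+1}\mathbf K^n .$$

The entries of $\mathbf K^n$ are sums over chains of $n$ rapid factors. Attaching such a chain multiplies the bounds (18) by at most $C^n$. Thus Lemma 2 may be applied term by term, and the resulting series converges.

The part of $\mathcal W$ equal to $W(0)$ gives, for $n=0,1$,

$$\beta W(0)\langle1\rangle-\beta^2W(0)\{K_2(0)\langle1\rangle+E_{K_2}(Y)\}.$$

Since $E_{K_2}=E_{K_1}$ on $Y$ and on $\Lambda$, this yields the explicit terms of (14). By (17), (18) and $\beta\le b^{-2}$, all other terms together differ from their lattice values by $o(\beta^2\Theta^2)D(Y)$, with the single exception of (d) for $n=0$.

*The exceptional term.* This term is $\beta$ times

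$$\Big\langle\sum_{x',p\in Y}(k_0*k_0)(x-x')P_0(p-x)P_0(p-x')\Big\rangle_{x\in Y}.$$

Replace $P_0(p-x')$ by $P_0(p-x)$. Writing their difference as an integral of $\nabla P_0$ shows that the error has

$$|||F|||\le CN_{1/4}(P_0)N_2(\nabla P_0)\le C\beta^2\Theta^2b^{5/4}=o(\beta\Theta^2).$$

We are left with $\langle f_1f_2\rangle$, where $f_1=(k_0*k_0)*Y$, $f_2=P_0^2*Y$, and $Y$ stands for its counting measure. Let $\bar f$ be the value of $f_1$ at the points of the design $\Lambda$. Lemma 2 gives

$$\langle f_1\rangle=\varrho\bar f+O(D),\qquad\langle(f_1-\bar f)^2\rangle=O(D).$$

Let $\hat\zeta(\xi)=\psi(\xi/4)$ and $f_3=\zeta*Y-\varrho$. Then $\operatorname{av}f_3=-\delta$. The quantity $\operatorname{av}f_3^2$ is a pair energy plus an affine function of the density, and it vanishes for $\Lambda$. It is therefore $O(D)$.

Put $I_0=\int P_0^2=O(\beta^2\Theta^2)$. The transform of $P_0^2$ is supported in $|\xi|\le2$, so

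$$f_2=\varrho I_0+f_4,\qquad f_4=P_0^2*f_3,\qquad f_4=\zeta*f_4 .$$

It follows that $\langle f_4^2\rangle\le C\operatorname{av}f_4^2\le CI_0^2D$, and that

$$\langle f_4\rangle=\operatorname{av}f_4(f_3+\varrho)=O(I_0D).$$

Hence

$$\langle f_1f_2\rangle=\varrho I_0\langle f_1\rangle+\bar f\langle f_4\rangle+\langle(f_1-\bar f)f_4\rangle=\varrho^2I_0\bar f+O(I_0D).$$

The first term on the right is the lattice value, and $I_0=o(\beta\Theta^2)$. This proves (14).

*The estimate (15).* We have $g_z(p)=w_z(p)-\sum_y\ell_yw_z(y)$, where $\ell_y=\sum_{y'}K_2(p-y')M_{y'y}$. The series for $M$ gives

$$\sum_y(1+|p-y|)^3|\ell_y-\beta K_2(p-y)|=O(\beta^2).$$

The bounds above hold for arbitrary $p,p'\in\mathbb R^2$, and give

$$\mathcal W(p,p)=W(0)+o(\beta\Theta^2),\qquad\mathcal W(p,p')=W(0)+o(\Theta^2)(1+|p-p'|)^3 .$$

Expanding the square proves (15), and with it the lemma.

Combining (11) and (13)–(15), we find that sufficiently far along either limit

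$$(19)\qquad R(X)-R(\Lambda)\ge\beta^2W(0)\Big\{\tfrac12c_1D(Y)+\big\langle2V-K_2(0)-C_1\big\rangle_{X\setminus Y}\Big\}-Z .$$

## THE RESULTS

We begin with noisy observations.

**THEOREM 1.** *For every $s>1$ there is an $N(s)$ such that the triangular lattice of density $\varrho$ is optimal whenever*

$$\sigma^2\varrho^{\,s-1}\ge N(s)\qquad\text{and}\qquad\varrho\ge N(s)\,\kappa^2 .$$

This is Case I, in which $Z=0$. By maximality of $Y$, every $x\in X\setminus Y$ has at least $n_0$ points of $Y$ within distance 2. The positivity of $K^<$ and (10) give $V(x)\ge c_2n_0$.

For fixed $s$ the number $K_1(0)$ is bounded uniformly in $\kappa$. Fix $n_0$ with $2c_2n_0\ge K_1(0)+C_1$. Then, for all large $b$, (19) gives

$$(20)\qquad R(X)-R(\Lambda)\ge c\,\tau^{-2}b^{4s-2}D(Y).$$

If $D(Y)=0$, then $Y=X$ and $X$ is congruent to $\Lambda$. The right side of (20) does not depend on $\kappa$ once $\kappa\le\tau^{-1/2s}$. The reductions made earlier now give the theorem.

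For exact observations, the part of the field at very short range takes the place of the errors.

**THEOREM 2.** *There is an absolute constant $N$ such that the triangular lattice of density $\varrho$ is optimal whenever*

$$\sigma=0,\qquad 1<s\le1+1/N,\qquad\varrho\ge N\kappa^2 .$$

First we construct the splitting of Case II, taking $s\le5/4$. Let $m$ be a smooth radial positive definite function supported in $|p|<1/2$, with $\int m^2=1$. Let $\Psi\ge0$ be the radial profile of the transform of $(m*m)^2$. Put

$$F_j(y)=c_s\int_0^y\Psi(t)t^{2s-1+j}dt,$$

with $c_s$ chosen so that $F_0(\infty)=1$. Choose $y_0>0$ and then $a$, independently of $s$, so that $F_0(y_0)\le1/4$ and $aF_2(y_0)\ge2$. For small $\varepsilon$ define

$$d\theta(t)=c_s(1-at^2)t^{2s-3}dt\quad(0<t<\varepsilon),\qquad K_3(p)=\int(m*m)^2(p/t)\,d\theta(t).$$

Then $K_3$ vanishes for $|p|\ge\varepsilon$, and $\tau=\int d\theta\asymp1/(s-1)$. Its transform is

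$$S_3(\xi)=|\xi|^{-2s}\{F_0(\varepsilon|\xi|)-a|\xi|^{-2}F_2(\varepsilon|\xi|)\}.$$

For $|\xi|\ge1$ we have

$$S_1=S\ge|\xi|^{-2s}\max(1/4,\,1-2|\xi|^{-2})\ge S_3 .$$

For $|\xi|\le1$ we have $S_3\le C\varepsilon^2\le S_1$. Thus $S_2=S_1-S_3$ is nonnegative. The formula for $S_3$ also shows that $S_2$ is a symbol of order $-4$ for fixed $\varepsilon$, and that

$$S_2\le C(1+|\xi|)^{-2}(1+\varepsilon|\xi|)^{-2}.$$

The last bound gives $|\nabla K_2|\le C/\varepsilon$. For $|p|\ge\varepsilon$ we have $K_2=K_1$ and may use (8). Put $\ell=(2\pi)^{-1}\log(1/\varepsilon)$. Once $s-1$ and $\kappa$ are small in terms of $\varepsilon$,

$$(21)\qquad |\nabla K_2(p)|\le\frac{C(1+|p|)^{-3}}{\varepsilon+|p|},\qquad K_2(p)=\ell+O(1)\quad\text{for }|p|\le\varepsilon .$$

The constants in (21), and in (22) and (23) below, are independent of $\varepsilon$.

Take $n_0=\lceil\ell/c_2\rceil$. A point of $X\setminus Y$ has either $n_0$ points of $Y$ within distance 2 or one point of $Y$ within $\varepsilon$. In either event (10) and (21) give $V\ge\frac78\ell-O(1)$. Therefore

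$$(22)\qquad 2V-K_2(0)-C_1\ge\tfrac34\ell-O(1)\qquad\text{on }X\setminus Y .$$

If $y$ is the $j$th nearest point of $Y$ to $x$, separation implies $\varepsilon+|x-y|\ge c\varepsilon\sqrt j$. At most $n_0$ points of $Y$ lie within distance 1. So (21) also gives

$$(23)\qquad |V(p)-V(x)|\le C(\sqrt{n_0}+\varepsilon n_0)\le C\sqrt\ell\qquad\text{for }|p-x|\le\varepsilon .$$

It remains to estimate $Z$. Let $X'$ consist of the points of $X$ at distance less than $\varepsilon$ from another point. Each of them is in $X\setminus Y$ or within $\varepsilon$ of it. By separation of $Y$, the density of $X'$ is at most $10\delta$. For every other $x\in X$, the function $K_3(\cdot-x)$ vanishes on the rest of $X$, and $x$ contributes exactly $\beta g(x)^2$ to $\mathcal Q(g)$.

For $X'$ we use a local form of the rank argument in VYBÍRAL [13]. Put $m_{t,p}=t^{-1}m((\cdot-p)/t)$. Let $\Pi_t$ be the orthogonal projection in $L^2$ onto the closed span of the $m_{t,x}$, $x\in X'$. Define a probability density and a periodic measure by

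$$\gamma=\beta\int m_{t,0}^2\,d\theta(t),\qquad \Pi(E)=\beta\int\operatorname{tr}(1_E\Pi_t1_E)\,d\theta(t).$$

The trace is at most the rank, and hence at most the number of $x\in X'$ for which $B(x,\varepsilon)$ meets $E$. Integration over level sets gives

$$(24)\qquad \int F\,d\Pi\le\sum_{x\in X'}\sup_{B(x,\varepsilon)}F\qquad(F\ge0).$$

Regard $\omega\in L^2\cap L^2(\Pi)$ as a multiplication operator, and put

$$h(p)=\beta\int(\Pi_t\omega\Pi_t\,m_{t,p},\,m_{t,p})\,d\theta(t).$$

This function agrees with $\gamma*\omega$ on $X'$ and vanishes on $X\setminus X'$. The operators $m_{t,p}\otimes m_{t,p}$ have Hilbert–Schmidt inner products $(m*m)^2((p-p')/t)$. Consequently

$$(25)\qquad \|h\|_3^2\le\beta^2\int\|\Pi_t\omega\Pi_t\|_{HS}^2\,d\theta(t)\le\beta\int\omega^2d\Pi .$$

We solve $\gamma*\omega_z=g_z$ by setting $\omega_z=g_z+J*g_z$, where $\hat J=1/\hat\gamma-1$. The transform of $m^2$ is nonnegative, radial and rapidly decreasing. The definition of $\gamma$ therefore gives

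$$\hat\gamma\ge c(1+|\xi|)^{2-2s},\qquad 0\le1-\hat\gamma\le C\beta\log(1+|\xi|^2),$$

and $|\nabla^j\hat\gamma|\le C_j\beta(1+|\xi|)^{2-2s-j}$ for $j\ge1$. Thus $\tau\hat J$ is a radial symbol of order $3/4$, and $|\hat J|\le C\beta|\xi|^{3/4}$.

Consider the norm of $(J*g_z)(p)$ in $L^2(dz)$. It has three contributions.

- The part $(G_0+K_1)(\cdot-z)$ contributes $O(\beta\Theta b^{-3/4})$, by Plancherel's theorem.
- The two sums in (12) contribute $O(\beta^2\Theta)$, since $N_0(J*P_j)=O(\beta^2\Theta)$ and $k_j*k_j$ is rapid.
- The part $h_z$ contributes $O(\beta^2\Theta)$, since $\tau J*K_2$ is rapid and each $c_y$ has norm $O(\beta\Theta)$ in $L^2(dz)$.

The total is $o(\beta\Theta)$. Hence (15) also holds with $\omega_z$ in place of $g_z$.

Average (25) over $z$. By periodicity the right side becomes $\beta$ times the integral, per unit area, of $\int\omega_z(p)^2dz$ against $\Pi$. Then (24), (15) and (23) give

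$$Z\le\beta\Big\langle\sup_{p\in B(x,\varepsilon)}\int\omega_z(p)^2dz-\int g_z(x)^2dz\Big\rangle_{x\in X'}\le\beta^2W(0)\,\delta\,\{C\sqrt\ell+o(1)\},$$

with $C$ independent of $\varepsilon$.

Fix $\varepsilon$ so small that the right side of (22) exceeds $C\sqrt\ell+1$. Then take $s-1$ and $\kappa$ small. Inequality (19) again reduces to (20), and the theorem follows.

**COROLLARY.** *Under the hypotheses of either theorem, the least error attainable at density $\varrho$ is the integral (3). In particular, if $\kappa=\sigma=0$ and $1<s\le1+1/N$, it equals*

$$\frac{\varrho^{1-s}}{(2\pi)^2}\int|\xi|^{-2s}\Big(1-\frac{|\xi|^{-2s}}{\sum_k|\xi+k|^{-2s}}\Big)d\xi ,$$

*where $k$ runs over the dual of the triangular lattice of density one.*

This follows from (3) by scaling.

The advantage of the triangular grid over the square grid of [11] is exact but small. Formula (3) holds for any lattice with its own aliasing sum. Take $\kappa=0$, fix $s$ and $\varrho$, and let $\lambda\to\infty$. The region $|\xi|>1$ contributes $O(1/\lambda)$ to the difference of the two errors. In the unit disc, the substitution $\xi=\lambda^{-1/2s}\xi'$ gives

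$$\frac{R(\text{square})}{R(\Lambda)}=1+\Big(1-\frac1s\Big)\frac{r_{\rm square}(0)-r_\Lambda(0)}{\lambda}+o(1/\lambda).$$

The difference of the errors is thus of order $\lambda^{-1/s}$, so the order of the gap in (20) cannot be improved in this regime.
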